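# Adaptive Stabilization with Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive controller has to stabilize a linear system whose matrices it does not know. Efficient controllers with worst-case guarantees usually rely on full actuation, strong controllability, or a known convex set of stabilizable models. However, a plant may be merely stabilizable, only approximately linear, and changing over time. We give a deterministic polynomial-time controller for this setting. Let $d$ be the total dimension of state and input, and fix the conditioning of the plant. The controller tolerates drift of order $1/d$ per round together with model error of order $1/\sqrt d$, and its gain is $2^{O(d)}$. All three orders are optimal: faster drift defeats every controller, and constant model error forces a doubly exponential gain. Without drift, this settles the underactuated case left open by Ghai, Chen, Hazan and Megretski. The controller is built on the drift-tolerant second-order update of Moroshko and Crammer.

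## 1 Introduction

We consider the task of stabilizing an unknown linear plant. On each round a controller observes the state and chooses an input. The next state is a linear function of the two, plus a disturbance. The linear function may *drift*, and part of the disturbance may be *model error*, which grows with the signals themselves. How much uncertainty feedback can overcome is a basic question of control theory [20]. We ask how the answer scales with the dimension $d$.

Classical adaptive controllers tolerate sufficiently slow drift if they are given a convex set of models, all of which can be stabilized [10, 14]. The recent controller of Yu, Gupta and Wierman [21] also assumes such a set. But stabilizable plants do not form a convex set: the average of $x\mapsto 2x+u$ and $x\mapsto 2x-u$ ignores its input. Switching among a family of candidate controllers avoids convexity [5, 19], at the price of a family that is exponentially large in general. Self-excitation also avoids it [11], but requires controllability.

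Two works give sharp dependence on the dimension for time-invariant plants. Chen and Hazan [4] showed that, for strongly controllable plants with bounded disturbances, an exponential transient is necessary and sufficient. Ghai, Chen, Hazan and Megretski [7] observed that the small gain theorem then certifies only an exponentially small model error. They asked whether an efficient controller can do better, and obtained a tolerance of order $1/\sqrt d$ for *fully actuated* plants. The underactuated case was left open. To the best of our knowledge, no polynomial-time controller was known to tolerate inverse-polynomial model error, or inverse-polynomial drift, on all stabilizable plants. We fill these cells of Table 1, and prove the matching limits in Table 2.

| | Time-invariant | Drifting |
|---|---|---|
| **Fully actuated** | [7] | This work |
| **Stabilizable** | This work | This work |

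*Table 1: Polynomial-time controllers with inverse-polynomial tolerance, when no convex set of stabilizable models is given.*

We build on the selective sampling algorithm of Moroshko and Crammer [16], which extends their regression algorithm [15]. Their learner updates only on selected examples, and adds a multiple of the identity to its covariance before each update. Drift is then charged through the squared displacement of the target *between updates*. In our setting each update requires an experiment that multiplies the state by a constant. A bound on the number of updates therefore bounds the logarithm of the gain.

Several other ingredients are known. The recursion is a Kalman filter, a classical parameter tracker [8]. We select examples by their variance, as in [3]. Inputs that dominate all past signals appear in [4, 7], and gradually removing a discount factor appears in [12, 17]. The new ingredient is a planner that turns a confidence ellipsoid into either a robust feedback or an informative experiment. It solves only least-squares problems, and it works even when the estimated model cannot be stabilized.

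| | Achieved | Limit |
|---|---|---|
| **Drift per round** | $\Omega(1/d)$ | No controller is stable at $76/d$ |
| **Model error $h$** | $\Omega(1/\sqrt d)$ | Beyond this, $\ln(\text{gain})\ge d\,e^{\Omega(h^2d)}$ for deterministic controllers |
| **Gain** | $2^{O(d)}$ | $2^{\Omega(d)}$, as in [4] |

*Table 2: Results for plants of fixed conditioning.*

## 2 Problem setting

On round $t=0,1,\dots$ the controller observes $x_t\in\mathbb R^n$ and chooses $u_t\in\mathbb R^m$. With $z_t=(x_t,u_t)\in\mathbb R^d$ and $d=n+m$, the next state is
$$x_{t+1}=\Theta_tz_t+w_t,\qquad \Theta_t=[A_t\ \ B_t].\tag{1}$$
We write $|\cdot|$ for the Euclidean norm of a vector and $\|\cdot\|$ for the operator norm of a matrix. For a sequence $v$, we let $\|v\|_{[t]}^2=\sum_{s=0}^t|v_s|^2$, and $\|v\|$ is its full $\ell_2$ norm.

Fix an integer $\gamma\ge2$, which measures the conditioning. A matrix $\Theta$ belongs to $\mathcal S_\gamma$ if $\|\Theta\|\le\gamma$ and, from every $x_0$, the system $x_{t+1}=\Theta z_t$ has a trajectory with $\|z\|\le\gamma|x_0|$. Every stabilizable plant lies in some $\mathcal S_\gamma$. We assume $\Theta_t\in\mathcal S_\gamma$ for all $t$.

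The disturbance is arbitrary, subject to
$$\|w\|_{[t]}\le h\|z\|_{[t]}+F_t\quad\text{for all }t,\qquad |x_0|\le F_0,\tag{2}$$
where $F_t$ is positive and nondecreasing. The number $h$ is the *model error*. It covers nonlinearities and unmodeled dynamics with unlimited memory. This is the model of [7], except that the error may also depend on the input. When $F_t=F$ is constant, the worst ratio $\|z\|/F$ is the *gain* of the controller.

We measure the drift on an interval by
$$P_{s,t}=\sum_{i=s}^{t-1}\|\Theta_{i+1}-\Theta_i\|,\qquad V_{s,t}=\sum_{i=s}^{t-1}\|\Theta_{i+1}-\Theta_i\|^2 .$$
The controller knows only $n$, $m$ and $\gamma$. Running time counts exact arithmetic operations, comparisons and square roots.

## 3 Algorithms

The controller combines a filter and a planner. Its constants are
$$g=64\gamma^9,\quad L=g^3,\quad H=g^{19},\quad N=gd,\quad b=\frac1{3\gamma^2},\quad c=g^{40}d .$$
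We have not optimized the exponents. The numerical inequalities below use only $\gamma\ge2$, which gives $g\ge2^{15}$.

The filter receives examples $(\phi_k,y_k)\in\mathbb R^d\times\mathbb R^n$. It starts from $D_0=bI$ and $Y_0=0$, and runs the recursion of [15, 16] with vector labels:
$$D_k=\left(D_{k-1}^{-1}+c^{-1}I\right)^{-1}+\phi_k\phi_k^\top,\qquad Y_k=\left(I+c^{-1}D_{k-1}\right)^{-1}Y_{k-1}+\phi_ky_k^\top.\tag{3}$$
Its estimate is $\hat\Theta_k=Y_k^\top D_k^{-1}$. The next lemma is a matrix form of a consequence of [16, Lemma 1]. A direct proof is in Section A.1.

**Lemma 1.** *For any matrices $\Theta^{(0)},\dots,\Theta^{(k)}$ and any $z\in\mathbb R^d$, we have $|(\Theta^{(k)}-\hat\Theta_k)z|^2\le Q_k\,z^\top D_k^{-1}z$, where*
$$Q_k=b\|\Theta^{(0)}\|^2+c\sum_{i=1}^k\|\Theta^{(i)}-\Theta^{(i-1)}\|^2+\sum_{i=1}^k|y_i-\Theta^{(i)}\phi_i|^2 .$$

The planner receives $\hat\Theta$ and $D$. Write $C=D^{-1/2}$, so that $|Cz|^2=z^\top D^{-1}z$. For $a\in\mathbb R^m$, let $\mathcal Z(a)$ be the set of sequences $z_j=(x_j,u_j)$ with $z_0=(0,a)$ and $z_j=0$ for $j>L$. For a discount $\sigma\in(0,1]$ define
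$$q(z)^2=\sum_{j=0}^L\Big(|x_{j+1}-\sigma\hat\Theta z_j|^2+|Cz_j|^2\Big).$$
Thus $q(z)$ is small when $z$ nearly obeys the discounted estimate and uses only directions in which the estimate is reliable. The planner, shown in Figure 1, raises $\sigma$ in small steps. It stops as soon as the response to some impulse leaves the reliable directions.

> **Input:** $\hat\Theta$, $D$. **Initialize:** $K=0$.
>
> **For** $\sigma=1/g^2,\,2/g^2,\dots,1$:
>
> 1. Compute the quadratic form
> $$\psi(a)^2=\min_{z\in\mathcal Z(a)}\Big\{q(z)^2+\sum_{j=1}^L|u_j-Kx_j|^2\Big\}.$$
> If a unit vector $a$ has $\psi(a)>g^{-16}$, return the *experiment* $(K,a)$.
> 2. Let $\hat z(a)$ minimize $\|z\|^2+g^{14}q(z)^2$ over $\mathcal Z(a)$. Write $\hat z_j(a)=(X_ja,U_ja)$, $X=[X_1\cdots X_L]$ and $U=[U_1\cdots U_L]$.
> 3. Set $K=UX^\top(XX^\top+g^{-8}I)^{-1}$. If $\|K\|>2\gamma$, set $K=0$.
>
> **Return** the *feedback* $K$.

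*Figure 1: The planner.*

Both minimizations are positive definite least-squares problems, so their solutions are linear in $a$. Both tests ask whether a symmetric matrix is positive semidefinite. Symmetric Gaussian elimination decides this and supplies a violating vector. One call therefore takes $O(g^{11}d^3)$ operations.

The controller is shown in Figure 2. It uses the total size of the signals just before and just after the input is chosen:
$$R_t=\big(\|z\|_{[t-1]}^2+|x_t|^2\big)^{1/2},\qquad E_t=\|z\|_{[t]} .$$
Note that $R_t\le E_t\le R_{t+1}$.

> Repeat the following *phase* forever. Reset the filter. Then, at most $N$ times, call the planner on the current $(\hat\Theta,D)$, let $\tau$ be the current round, and act on the answer:
>
> - **Experiment $(K,a)$.** Play $u_\tau=HR_\tau a$, and then $u_t=Kx_t$ for $\tau<t\le\tau+L$. Each of these $L+1$ rounds gives a candidate example
> $$(\phi,y)=\frac{H}{E_t}\,(z_t,\;x_{t+1}),$$
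> taken to be zero if $E_t=0$. Select the one with the largest $\phi^\top D^{-1}\phi$, apply (3) to it, and discard the others.
> - **Feedback $K$.** Play $u_t=Kx_t$ as long as $R_t\le4gR_\tau$. When this fails, end the phase.

*Figure 2: The controller.*

## 4 Analysis

We now bound the signals of the closed loop in terms of the drift. The bound holds on every run, so the plant and the disturbance may react to the controller.

**Theorem 2.** *Assume $\Theta_t\in\mathcal S_\gamma$ for all $t$, and that (2) holds with $h\le g^{-22}/\sqrt d$. Then for every $T$ the controller of Figure 2 satisfies*
$$\|z\|_{[T]}\le\max_{0\le s\le T}\;F_s\exp\Big(g^{52}\big(d+d\,P_{s,T}+d^2\,V_{s,T}\big)\Big).$$

**Remark 3.** For a time-invariant plant, the gain is at most $\exp(g^{52}d)$. This extends the $1/\sqrt d$ tolerance of [7] to all stabilizable plants. Their tolerance does not depend on the norm of the plant, while ours depends polynomially on $\gamma$. Some such dependence is necessary in our class. The uncontrolled plant $x\mapsto(1-\gamma^{-2})x$ lies in $\mathcal S_\gamma$, and model error $2\gamma^{-2}$ destabilizes it.

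**Remark 4.** The term $c^{-1}I$ in (3) is what yields the optimal drift rate. Without it, one would treat drift as model error, as is done for bandits in [9]. Drift $\delta$ per round then gives errors of order $d\delta$ on order $d$ examples, and the same proof would require $\delta=O(d^{-3/2})$.

To state the guarantee of the planner we need two definitions. Given $\Theta$ and $K$, every sequence $z$ has *residuals* $r_j=x_{j+1}-\Theta z_j$ and $p_j=u_j-Kx_j$. We say that $K$ is *$G$-robust for $\Theta$* if, for every sequence and every $T$,
$$\|z\|_{[T]}\le G\big(|x_0|+\|r\|_{[T-1]}+\|p\|_{[T]}\big).\tag{4}$$
The *impulse response* $z^K(a)$ is the sequence with $x_0=0$, $p_0=a$ and all other residuals zero.

**Lemma 5.** *Let $\Theta\in\mathcal S_\gamma$. Assume $\|C\|\le2\gamma$ and $|(\Theta-\hat\Theta)z|\le|Cz|$ for all $z$.*

1. *If the planner returns a feedback $K$, then $K$ is $g$-robust for $\Theta$.*
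2. *If it returns an experiment $(K,a)$ at discount $\sigma$, then $K$ is $2g$-robust for $\sigma\Theta$, and the impulse response for $\sigma\Theta$ satisfies $\|Cz^K(a)\|_{[L]}\ge g^{-16}/3$.*

The lemma is proved in Section A.3.

**Proof of Theorem 2.** Increasing $h$ preserves (2), so we take $h=g^{-22}/\sqrt d$. Call round $t$ *clean* if $F_t\le hR_t$. On a clean round, $R_t>0$ and
$$|w_t|\le\|w\|_{[t]}\le2hE_t.\tag{5}$$

We claim that no completed phase, occupying rounds $t_0,\dots,t_1$, has only clean rounds and also satisfies
$$P_{t_0,t_1}\le\frac1{4g},\qquad V_{t_0,t_1}\le\frac{g^{-47}}{d}.\tag{6}$$
Suppose that there is such a phase. Steps 1–4 derive a contradiction.

*Step 1: the ellipsoids are valid.* Let $s_0=t_0$, and let $s_k$ be the round selected in the $k$-th experiment. Then $s_k-s_{k-1}\le3L$. We apply Lemma 1 with $\Theta^{(k)}=\Theta_{s_k}$. By Cauchy–Schwarz, the squared displacements sum to at most $3LV_{t_0,t_1}$. By (5), each label has error at most $2hH$. Hence
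$$Q_k\le\tfrac13+3cLV_{t_0,t_1}+4Nh^2H^2\le\tfrac13+3g^{-4}+4g^{-5}\le1 .$$
Also, (3) gives $D_k^{-1}\preceq D_{k-1}^{-1}+c^{-1}I$, so $\|D_k^{-1}\|\le3\gamma^2+N/c\le4\gamma^2$. Lemma 5 therefore applies to the call made after $k$ updates, with $\Theta=\Theta_{s_k}$.

*Step 2: every experiment is informative.* Suppose this call returns $(K,a)$ at discount $\sigma$, on round $\tau$. Every round $t$ of the experiment is within $3L$ rounds of $s_k$, so $\|\Theta_t-\Theta\|\le(3LV_{t_0,t_1})^{1/2}\le2g^{-22}$. Together with (5), this gives
$$|x_{t+1}-\Theta z_t|\le g^{-21}E_t.\tag{7}$$
For $0\le j\le L$ define
$$\tilde z_j=\frac{\sigma^jz_{\tau+j}}{HR_\tau},\qquad \tilde E_j=\frac{\sigma^jE_{\tau+j}}{HR_\tau},\qquad \varepsilon=\|\tilde z-z^K(a)\|_{[L]} .$$
Since $\sigma\le1$ and $\|z^K(a)\|\le2g$, we have $\tilde E_j\le1+\|\tilde z\|_{[L]}\le1+2g+\varepsilon$.

Consider the residuals of $\tilde z-z^K(a)$ for $\sigma\Theta$ and $K$. The initial state has norm at most $1/H$. The only nonzero input residual is $p_0=-K\tilde x_0$, of norm at most $2\gamma/H$. By (7), $|r_j|\le g^{-21}\tilde E_j$. Thus (4) gives
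$$\varepsilon\le2g\Big(3\gamma g^{-19}+\sqrt L\,g^{-21}(1+2g+\varepsilon)\Big),$$
which implies $\varepsilon\le g^{-17}$. It follows that $\tilde E_j\le3g$ and
$$\|C\tilde z\|_{[L]}\ge g^{-16}/3-2\gamma g^{-17}\ge g^{-16}/4 .$$
The candidate from round $\tau+j$ is $H\tilde z_j/\tilde E_j$. Hence the selected one satisfies
$$|C\phi_{k+1}|\ge\frac{Hg^{-16}}{12g\sqrt{L+1}}\ge1.\tag{8}$$

*Step 3: there are fewer than $N$ experiments.* Since $|\phi_k|\le H$, we have $\operatorname{Tr}D_k\le db+NH^2\le2g^{39}d$. Put $\tilde D=(D_{k-1}^{-1}+c^{-1}I)^{-1}$, so that $\tilde D^{-1}\succeq D_{k-1}^{-1}$. By (3) and (8),
$$\begin{aligned}\ln\frac{\det D_k}{\det D_{k-1}}&=\ln\big(1+\phi_k^\top\tilde D^{-1}\phi_k\big)-\ln\det\big(I+c^{-1}D_{k-1}\big)\\&\ge\ln2-c^{-1}\operatorname{Tr}D_{k-1}\;\ge\;\tfrac12 .\end{aligned}$$
After $N$ updates, the inequality of arithmetic and geometric means would give
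$$\frac{gd}2\le\ln\det\frac{D_N}{b}\le d\ln\frac{2g^{39}}{b}\le40\,d\ln g .$$
This is false for $g\ge2^{15}$. So the phase reaches a feedback $K$, on some round $\tau$, and $K$ is $g$-robust for some $\Theta=\Theta_{s_k}$.

*Step 4: the feedback does not fail.* Write $R=R_{t_1+1}$. The phase ended, so $R>4gR_\tau$. Consider the sequence $z_\tau,\dots,z_{t_1}$ followed by $(x_{t_1+1},Kx_{t_1+1})$. Its input residuals vanish. By (5) and (6), its state residuals for $\Theta$ have norm at most $\big(\frac1{4g}+2h\big)E_{t_1}\le R/(2g)$. By (4),
$$R\le R_\tau+g\Big(R_\tau+\frac R{2g}\Big).$$
Hence $R\le2(1+g)R_\tau\le4gR_\tau$. This contradiction proves the claim.

*Step 5: summing over phases.* The planner always returns $\|K\|\le2\gamma$, so $|u_t|\le HR_t$ on every round. By (1) and (2),
$$R_{t+1}\le(1+\gamma+h)(1+H)R_t+F_t\le g^{20}\max\{R_t,\;F_t/h\}.\tag{9}$$
Consider consecutive clean rounds inside one phase. At most $N(L+1)$ of them belong to experiments, and each multiplies $R_t$ by at most $g^{20}$. The feedback rounds together multiply it by at most $4g\cdot g^{20}$. The total factor is at most $\exp(g^5d)$.

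Let $s$ be the last round up to $T$ that is not clean. It exists, because $R_0\le F_0$ and $h<1$. By (9),
$$R_{s+1}\le g^{42}\sqrt d\,F_s\le\exp(g^5d)\,F_s .$$
Every complete phase inside rounds $s+1,\dots,T$ violates (6). These rounds therefore meet at most $2+4gP_{s,T}+g^{47}dV_{s,T}$ phases. We conclude that
$$\|z\|_{[T]}\le R_{T+1}\le F_s\exp\Big(g^5d\,\big(3+4gP_{s,T}+g^{47}dV_{s,T}\big)\Big),$$
which implies the theorem. ∎

Next, we obtain stability under drift that never stops. For this we let the model error have fading memory. Write $\|v\|_{\lambda,t}^2=\sum_{s\le t}\lambda^{2(t-s)}|v_s|^2$.

**Corollary 6.** *Let $1-1/(4\gamma^2)\le\lambda<1$ and $\bar g=64(2\gamma)^9$. Assume that for all $s\le t$,*
$$\Theta_t\in\mathcal S_\gamma,\qquad \|w\|_{\lambda,t}\le h\|z\|_{\lambda,t}+F,\qquad V_{s,t}\le\delta^2(t-s+d),$$
*where*
$$h\le\frac{1}{2\bar g^{22}\sqrt d},\qquad \delta\le\frac{1-\lambda}{12\,\bar g^{52}\,d}.$$
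*Then a deterministic polynomial-time controller that knows only $n,m,\gamma,\lambda$ guarantees, for all $T$,*
$$|z_T|\le\exp(2\bar g^{52}d)\,\big(\lambda^{T/2}|x_0|+2F\big).$$

For example, the assumptions on disturbance and drift hold if $\|\Theta_{t+1}-\Theta_t\|\le\delta$ and $|w_t|\le h|z_t|+W$, with $F=W/\sqrt{1-\lambda^2}$.

**Proof.** We first check that $\Theta\in\mathcal S_\gamma$ implies $\lambda^{-1}\Theta\in\mathcal S_{2\gamma}$. Along a trajectory of $\Theta$ of least norm, the tails $S_j=\sum_{i\ge j}|z_i|^2$ satisfy $S_j\le\gamma^2|z_j|^2$. Since $\lambda^{-2}-1\le3/(4\gamma^2)$, we get $\lambda^{-2}S_{j+1}\le S_j-|z_j|^2/4$. Hence $\sum_j\lambda^{-2j}|z_j|^2\le4S_0$, and $\lambda^{-j}z_j$ is the required trajectory.

Now run Figure 2 with parameter $2\gamma$ on the signals $\lambda^{-t}z_t$. They obey (1) with plant $\lambda^{-1}\Theta_t$. They obey (2) with model error $2h$ and $F_t=|x_0|+2\lambda^{-t}F$, where we may assume $F>0$ by taking a limit.

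By Cauchy–Schwarz, $P_{s,T}\le\delta(T-s+d)$. Rescaling multiplies $P$ by at most $2$ and $V$ by at most $4$. As $d\delta\le1$, the exponent in Theorem 2 is at most
$$\bar g^{52}\big(d+6d\delta(T-s+d)\big)\le2\bar g^{52}d+\tfrac12(T-s)\ln(1/\lambda).$$
Multiplying the resulting bound by $\lambda^T$ completes the proof. ∎

## 5 Lower Bounds

We show that the dependence on $d$ cannot be improved, even with unlimited computation. In both theorems the initial state has norm one.

**Theorem 7.** *Let $d\ge48$. There are dimensions $n+m=d$ with the following property. For every controller, even a randomized one, there is a fixed sequence $\Theta_t\in\mathcal S_3$ with $\|\Theta_{t+1}-\Theta_t\|\le76/d$ on which, with $w=0$, we have $2^{-t/2}|x_t|\to\infty$ almost surely.*

**Theorem 8.** *Let $d\ge3$, $k=\lfloor(d-1)/2\rfloor$ and $0<h<1$. There are dimensions $n+m=d$ such that, for every controller, some time-invariant plant in $\mathcal S_7$ and some disturbance with $|w_t|\le h|x_t|$ force $|x_T|\ge2^T$, as follows.*

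1. *For a deterministic controller and $h\ge4/\sqrt k$, this holds with $T=\lfloor\frac k8e^{h^2k/8}\rfloor$.*
2. *For a randomized controller, it holds with probability at least $1/2$, with $T=\lfloor\frac14e^{h^2k/2}\rfloor$.*

**Remark 9.** For fixed $\gamma\ge7$, the critical drift rate is therefore $\Theta(1/d)$. A deterministic controller with gain $2^{O(d)}$ exists for $h$ up to a constant times $1/\sqrt d$, and none exists if $h\sqrt d\to\infty$. Even with randomization, a gain of $2^{\mathrm{poly}(d)}$ requires $h=O(\sqrt{\ln d/d})$. In contrast, a controller that knows the plant tolerates a constant model error, by Lemma 10 below.

The first proof makes the fresh-direction argument of [4] continue forever. The second adapts the hidden-direction argument for misspecified bandits [6, 13]. In both, unused input coordinates pad the dimension to $d$.

**Proof of Theorem 7.** Let $n=\lfloor d/3\rfloor$, $\ell=\lfloor n/8\rfloor$ and $\theta_t=\pi t/(2\ell)$. The input has two parts $u'_t,u''_t\in\mathbb R^n$, and
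$$x_{t+1}=2x_t+\cos\theta_t\;O'_tu'_t+\sin\theta_t\;O''_tu''_t .$$
Here $O'_t$ and $O''_t$ are independent uniformly random orthogonal matrices. Each is redrawn whenever its coefficient is zero, and is otherwise kept. Thus each matrix is in use for at most $2\ell$ rounds, and $\|\Theta_{t+1}-\Theta_t\|\le\pi/(2\ell)\le76/d$.

We have $B_tB_t^\top=I$ and $\|\Theta_t\|=\sqrt5$. The input $-2B_t^\top x$ brings the state $x$ to zero with $\|z\|^2=5|x|^2$. So $\Theta_t\in\mathcal S_3$.

Condition on the randomness of the controller, and reveal both outputs $O'_tu'_t$ and $O''_tu''_t$ after each round. Let $W_t$ be the span of the earlier outputs of the two matrices in use on round $t$. Let $W_t^+$ also include the two outputs of round $t$. Then $\dim W_t^+\le4\ell\le n/2$ and $W_{t+1}\subseteq W_t^+$. With $\rho_t=\operatorname{dist}(x_t,W_t)$,
$$\rho_{t+1}\ge\operatorname{dist}(x_{t+1},W_t^+)=2\operatorname{dist}(x_t,W_t^+).$$

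Add the two new outputs to the current span $W$ one at a time. Given the past, each matrix acts as a uniformly random isometry from the orthogonal complement of its earlier inputs to that of its earlier outputs. Hence a new output either lies in $W$, or has a projection on $W^\perp$ with uniformly random direction.

In the second case the squared distance from $x_t$ is multiplied by $1-\beta$. Here $\beta$ is the squared first coordinate of a uniform unit vector in dimension $k=\dim W^\perp\ge8$. Since $1-\beta$ has distribution $\mathrm{Beta}(\frac{k-1}2,\frac12)$,
$$\mathbb E\,\frac1{1-\beta}=\frac{k-2}{k-3}\le\frac65 .$$
Therefore $\mathbb E|x_t|^{-2}\le\mathbb E\rho_t^{-2}\le(9/25)^t$. The series $\sum_t2^t|x_t|^{-2}$ has finite expectation, so its terms tend to zero almost surely. By Fubini's theorem, this holds for some fixed sequence of matrices. ∎

With $\theta_t=0$ and no redrawing, the same estimate holds for $t\le n/2$. This recovers the $2^{\Omega(d)}$ lower bound on the gain within $\mathcal S_3$.

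**Proof of Theorem 8.** The state is $(\xi,\eta)\in\mathbb R\times\mathbb R^k$, starting from $(1,0)$. For a unit vector $\omega\in\mathbb R^k$ let
$$\xi_{t+1}=2\xi_t+\omega^\top\eta_t+w_t,\qquad \eta_{t+1}=u_t .$$
The plant has norm $\sqrt5$. Without disturbance, from any $x_0$, the inputs $u_0=-2(2\xi_0+\omega^\top\eta_0)\omega$ and $u_1=0$ bring the state to zero with $\|z\|^2\le46|x_0|^2$. So the plant is in $\mathcal S_7$.

Set $w_t=-\omega^\top\eta_t$ if $|\omega^\top\eta_t|\le h|\eta_t|$, and $w_t=0$ otherwise. Consider the run in which the controller is shown the states $(2^t,u_{t-1})$, with $u_{-1}=0$. This run does not depend on $\omega$. It agrees with the true run up to round $T$, provided that on it
$$|\omega^\top\eta_t|\le h|\eta_t|\quad\text{for all }t<T.\tag{10}$$

For part 2, take $\omega$ uniform on the sphere. Each inequality in (10) fails with probability at most $2e^{-h^2k/2}$, by the standard bound on spherical caps [2]. A union bound and averaging over $\omega$ give the claim.

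For part 1, let $v\in\mathbb R^k$ be standard Gaussian, and put $s=h\sqrt k/2\ge2$. Šidák's inequality [18] states that the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence
$$\Pr\big[\,|v^\top\eta_t|\le s|\eta_t|\text{ for all }t<T\,\big]\ge\big(1-e^{-s^2/2}\big)^T\ge e^{-k/4}.$$
The Chernoff bound gives $\Pr[\,|v|^2\le k/4\,]\le(e^{3/4}/4)^{k/2}<e^{-k/4}$. So some $v$ lies in all the slabs and has $|v|>\sqrt k/2$. Then $\omega=v/|v|$ satisfies (10). ∎

## 6 Conclusions

We gave a polynomial-time controller for unknown plants that are only assumed to be stabilizable. For fixed conditioning, it attains the optimal order of drift, $1/d$, together with the optimal order of model error, $1/\sqrt d$, at gain $2^{O(d)}$. Both tolerances come from one quadratic objective, which charges for squared drift and squared error on $O(d)$ selected examples.

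The controller observes the full state and must know $\gamma$. The powers of $\gamma$ in our bounds are large, so the result describes what feedback can achieve and is not a practical design. Finding the right dependence on $\gamma$, and treating partially observed plants, remain open.

## A Supplementary Material

### A.1 Proof of Lemma 1

Fix a unit vector $v\in\mathbb R^n$, and write $|\xi|_D^2=\xi^\top D\xi$. Define
$$\xi_k=(\Theta^{(k)}-\hat\Theta_k)^\top v,\qquad \Delta_k=(\Theta^{(k)}-\Theta^{(k-1)})^\top v,\qquad \nu_k=v^\top(y_k-\Theta^{(k)}\phi_k).$$
Let $\tilde D=(D_{k-1}^{-1}+c^{-1}I)^{-1}$ and $\xi'=\xi_{k-1}+\Delta_k$. For every vector $\alpha$, Cauchy–Schwarz gives
$$\alpha^\top\xi'\le\big(\alpha^\top\tilde D^{-1}\alpha\big)^{1/2}\big(|\xi_{k-1}|^2_{D_{k-1}}+c|\Delta_k|^2\big)^{1/2}.$$
Taking $\alpha=\tilde D\xi'$ yields $|\xi'|^2_{\tilde D}\le|\xi_{k-1}|^2_{D_{k-1}}+c|\Delta_k|^2$.

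By (3), $D_k\hat\Theta_k^\top=\tilde D\hat\Theta_{k-1}^\top+\phi_ky_k^\top$. Hence $D_k\xi_k=\tilde D\xi'-\nu_k\phi_k$, and
$$|\xi_k|_{D_k}^2=\xi_k^\top\tilde D\xi'-\nu_k\,\xi_k^\top\phi_k\le|\xi_k|_{D_k}\big(|\xi'|_{\tilde D}^2+\nu_k^2\big)^{1/2}.$$
Thus $|\xi_k|^2_{D_k}\le|\xi_{k-1}|^2_{D_{k-1}}+c|\Delta_k|^2+\nu_k^2$, and by induction $|\xi_k|_{D_k}^2\le Q_k$. It follows that $(\xi_k^\top z)^2\le Q_k\,z^\top D_k^{-1}z$. Maximizing over $v$ proves the lemma. ∎

### A.2 Facts about robust feedback

We use one standard fact from linear-quadratic control [1]. If every initial state has a trajectory of finite norm, then there is a matrix $K^*$ such that $u_j=K^*x_j$ gives the trajectory of least norm from every initial state. We write impulse responses as $z_j^K(a)=Z_ja$, and put $g_0=3\gamma^4$.

**Lemma 10.**

1. *If $K$ is $G$-robust for $\Theta$ and $\|\Theta'-\Theta\|\le1/(2G)$, then $K$ is $2G$-robust for $\Theta'$.*
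2. *If $K$ is $2g$-robust for $\Theta$, then $\sum_{j>L}\|Z_j\|\le g^{-20}$.*
3. *If $\Theta\in\mathcal S_\gamma$, then $\|K^*\|\le\gamma$, the matrix $K^*$ is $g_0$-robust for $\Theta$, and its impulse response satisfies $\sum_{j\ge0}\|Z_j\|\le g_0$.*

**Proof.** For part 1, the state residuals for the two plants differ in norm by at most $\|z\|_{[T]}/(2G)$. Substitute this in (4) and rearrange.

For part 2, let $|a|=1$ and $S_j=\sum_{i\ge j}|Z_ia|^2$. By (4), $S_1\le4g^2$. Applying (4) from round $j\ge1$ onward gives $S_j\le4g^2(S_j-S_{j+1})$. Hence $\|Z_j\|\le2g\,e^{-(j-1)/(8g^2)}$. The sum over $j>L$ is at most $32g^3e^{-g/8}\le g^{-20}$.

For part 3, the optimal trajectory from $x_0$ has tails $S_j\le\gamma^2|x_j|^2$. This gives $\|K^*\|\le\gamma$ and, as above, $|z_j|\le\gamma(1-\gamma^{-2})^{j/2}|x_0|$. These coefficients sum to at most $2\gamma^3$.

For a general sequence, $(x_j,K^*x_j)$ is the convolution of this response with $(x_0,\;r_0+Bp_0,\;r_1+Bp_1,\dots)$. By Young's inequality,
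$$\|z\|_{[T]}\le2\gamma^3\big(|x_0|+\|r\|_{[T-1]}+\gamma\|p\|_{[T]}\big)+\|p\|_{[T]} .$$
So $K^*$ is $g_0$-robust. In the same way, $\sum_j\|Z_j\|\le1+2\gamma^4\le g_0$. ∎

### A.3 Proof of Lemma 5

We show by induction that, after the iteration with discount $\sigma$ is completed, $K$ is $g$-robust for $\sigma\Theta$ and $\|K\|\le2\gamma$. This holds for $\sigma=0$ and $K=0$. The case $\sigma=1$ is part 1 of the lemma.

Consider the iteration with discount $\sigma$. Consecutive discounted plants differ by at most $\gamma/g^2\le1/(2g)$. By Lemma 10, the incoming $K$ is $2g$-robust for $\sigma\Theta$. Also $\sigma\Theta\in\mathcal S_\gamma$, because $\sigma^jz_j$ is a trajectory of $\sigma\Theta$ whenever $z_j$ is a trajectory of $\Theta$.

From now on, all residuals and impulse responses refer to $\sigma\Theta$. For $z\in\mathcal Z(a)$, the assumption on $\hat\Theta$ gives
$$\|r\|\le2q(z),\qquad q(z)\le\|r\|+2\|Cz\|.\tag{11}$$

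*The planner stops.* Suppose $\psi(a)>g^{-16}$ for a unit vector $a$. Truncate $z^K(a)$ after round $L$. The result lies in $\mathcal Z(a)$ and has $u_j=Kx_j$ for $j\ge1$. It has one nonzero state residual, of norm at most $g^{-20}$ by Lemma 10. By (11),
$$g^{-16}<\psi(a)\le g^{-20}+2\|Cz^K(a)\|_{[L]} .$$
This proves part 2.

In the rest of the proof, $\psi(a)\le g^{-16}$ for every unit vector $a$. Let $K^*$ be the optimal feedback for $\sigma\Theta$. For a unit vector $a$, write its impulse response as $z^*_j=(X_j^*a,\,U_j^*a)$.

*The optimal response uses only reliable directions.* Let $z$ attain $\psi(a)$. The sequence $z-z^K(a)$ starts at zero. Its state and input residuals have norms at most $2\psi(a)$ and $\psi(a)$. By (4), $\|z-z^K(a)\|\le6g\psi(a)$, and so
$$\|Cz^K(a)\|\le(1+12\gamma g)\,\psi(a)\le13\gamma g^{-15}.$$
Put $p_j=u_j^*-Kx_j^*$. By linearity, $z^*$ is the sum over $j$ of the responses $z^K(p_j)$, each delayed by $j$ rounds. Lemma 10 gives $\sum_j|p_j|\le(1+2\gamma)g_0\le9\gamma^5$. Therefore
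$$\|Cz^*\|\le117\gamma^6g^{-15}\le g^{-14}/4 .$$
By (11) and Lemma 10, the truncation of $z^*$ after round $L$ has $q\le g^{-14}$.

*The planner recovers the optimal response.* Let $\hat z=\hat z(a)$ and $\hat q=q(\hat z)$. Comparing $\hat z$ with the truncation of $z^*$ gives
$$\|\hat z\|^2+g^{14}\hat q^2\le\|z^*\|^2+g^{-14}.\tag{12}$$
Let $\zeta$ start at zero, use the feedback $K^*$, and have the same state residuals as $\hat z$. By (4) and (11), $\|\zeta\|\le2g_0\hat q$.

The sequence $\hat z-\zeta$ is an exact square-summable trajectory whose first entry is $(0,a)$. Such trajectories form an affine space, and $z^*$ is its element of least norm. Hence $\langle z^*,\hat z-\zeta-z^*\rangle=0$. Using (12) and $\|z^*\|\le g_0$,
$$\begin{aligned}\|\hat z-z^*\|^2&=\|\hat z\|^2-\|z^*\|^2-2\langle z^*,\zeta\rangle\\&\le g^{-14}-g^{14}\hat q^2+4g_0^2\hat q\;\le\;(1+4g_0^4)\,g^{-14}\;\le\; g^{-12}.\end{aligned}$$
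This holds for every unit vector $a$. Thus $\|X_j-X_j^*\|$ and $\|U_j-U_j^*\|$ are at most $g^{-6}$. Since $U_j^*=K^*X_j^*$ for $j\ge1$,
$$\|U-K^*X\|\le\sqrt L\,(1+\gamma)\,g^{-6}\le g^{-4}.$$

*The new feedback agrees with $K^*$ on this response.* Let $K'=UX^\top(XX^\top+g^{-8}I)^{-1}$. For a unit vector $v$, the row $v^\top K'$ minimizes $|v^\top U-\kappa X|^2+g^{-8}|\kappa|^2$ over rows $\kappa$. The choice $\kappa=v^\top K^*$ has value at most $(1+\gamma^2)g^{-8}$. Hence $\|K'\|\le2\gamma$, so the planner keeps $K'$. It also follows that $\|U-K'X\|\le2\gamma g^{-4}$.

Put $M=K'-K^*$. Then $\|M\|\le3\gamma$ and $\|MX\|\le3\gamma g^{-4}$. For $1\le j\le L$ this gives $\|MX_j^*\|\le3\gamma(g^{-4}+g^{-6})\le6\gamma g^{-4}$. With the tail bound of Lemma 10,
$$\sum_{j\ge1}\|MX_j^*\|\le6\gamma g^{-1}+3\gamma g^{-20}\le\tfrac12.\tag{13}$$

*The new feedback is $g$-robust.* Take any sequence $z$, with state residuals $r$. Let $p=u-K'x$, $p^*=u-K^*x=p+Mx$, and $\alpha=|x_0|+\|r\|_{[T-1]}$. By linearity,
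$$x_t=x_t^0+\sum_{j=1}^tX_j^*\,p^*_{t-j},$$
where $x^0$ is the state produced by $x_0$ and $r$ under the feedback $K^*$. Lemma 10 gives $\|x^0\|_{[T]}\le g_0\alpha$. By (13) and Young's inequality,
$$\|p^*\|_{[T]}\le\|p\|_{[T]}+3\gamma g_0\alpha+\tfrac12\|p^*\|_{[T]} .$$
Since $K^*$ is $g_0$-robust, we obtain
$$\|z\|_{[T]}\le g_0\big(\alpha+2\|p\|_{[T]}+6\gamma g_0\alpha\big)\le7\gamma g_0^2\big(\alpha+\|p\|_{[T]}\big).$$
Finally, $7\gamma g_0^2=63\gamma^9\le g$. So $K'$ is $g$-robust for $\sigma\Theta$, which completes the induction. ∎
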